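# Budgeted Improving Bandits with Persistent Biases: A Phase Transition at $3-2\sqrt2$

Claude

*Autonomous unpublished manuscript*

## Abstract

In the budgeted improving bandits of Tullii, Merlis and Perchet, an agent may retrain $M$ times, and retraining at time $t$ shrinks the bias of its observations to order $t^{-\alpha/2}$, with $\alpha\in(0,1]$. When each retraining draws a fresh bias, their optimal regret exponent exceeds $1-\alpha/2$ for every fixed $M$. We determine how far the exponent can fall when successive biases are jointly Gaussian but dependent. If retraining rescales the same unknown bias and $\alpha$ is known, we find the minimax regret for every $M$, up to logarithmic factors, for a fixed number of arms. No Gaussian dependence with the same variances gives a smaller exponent. In this persistent model, a constant number of retrainings yields regret $\tilde{\mathcal O}(\sqrt T)$ if and only if $\alpha>3-2\sqrt2$. For biases that are sums of $d$ power laws, a second threshold appears: $1/2$ is the smallest lower bound on the exponents under which a constant budget suffices for every fixed $d$.

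## 1 Introduction

A system that scores its options with a learned model inherits the errors of that model. Retraining reduces these errors, but can only be afforded a few times. Tullii et al. [2025] formalize this as *Budgeted Improving Bandits with Decreasing Biases* (BIB-DB). Each arm is observed with a bias that stays fixed between retrainings, and a retraining at time $t$ replaces it by a fresh centered variable of size $t^{-\alpha/2}$. With $M$ retrainings, they obtain upper and lower regret bounds whose exponent in the horizon $T$ is

$$\frac{1-\alpha/2}{1-(\alpha/2)^{M+1}}. \tag{1}$$

Thus no constant budget recovers the $\sqrt T$ regret of unbiased bandits, even at $\alpha=1$.

The model is motivated by scaling laws [Kaplan et al., 2020]. In a scaling law, however, the coefficient in front of the power is the same for every dataset size. If retraining likewise shrinks the same error, comparing observations across a retraining reveals the bias, which can then be subtracted. This changes the scheduling problem. A poorly trained model becomes useful, because a large bias is easier to measure than a small one. We ask how far (1) can be improved by such dependence, and whether a constant budget can remove the cost of the bias altogether.

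### 1.1 Outline and contributions

We study two models. The number of arms is fixed in this summary.

- **Persistent Biases (BIB-PB).** The bias of each arm is an unknown multiple of $t^{-\alpha/2}$, with $\alpha\in(0,1]$ known. The minimax regret is $\tilde\Theta(T^{\rho_M})$, where $\rho_M$ is given by a second-order recurrence. The lower bound holds for *every* jointly Gaussian bias law with variances $t^{-\alpha}$, even with full information and adaptive retraining. A finite budget reaches $\rho_M=1/2$ exactly when $\alpha>3-2\sqrt2\approx0.172$. We give the least such budget in closed form. For smaller $\alpha$, order $\log\log T$ retrainings are needed, and we find the leading constant.
- **Multi-term Biases (BIB-MB).** The bias is a sum of $d$ power laws and an arbitrary remainder of size $t^{-\gamma/2}$. For $\gamma>1$ and known exponents, a constant budget gives regret $\tilde{\mathcal O}(\sqrt T)$ if all exponents are at least $\frac12-\frac152^{-d/2}$. It cannot if they are distinct and at most $\frac12-2^{-d/2}$. For unknown exponents, the lower bound $\frac12-\frac152^{-d}$ suffices. The condition $\gamma>1$ is necessary.

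Section 2 defines the models, and Sections 3 and 4 analyze them. Appendices A and B contain the full proofs.

### 1.2 Related Work

The closest work is Tullii et al. [2025], from which we take the protocol and the use of successive elimination [Even-Dar et al., 2006] on a grid of retraining times. Their biases are conditionally centered, which rules out persistence. Our upper bounds therefore do not contradict their lower bound. They show how much of it is due to redrawing the bias.

In batched bandits with $M+1$ batches, the optimal exponent is $1/(2-2^{-M})$, and order $\log\log T$ batches are needed for square-root regret [Perchet et al., 2016, Gao et al., 2019]. This exponent is the best case $\alpha=1$ of (1), and it is the worst case $\alpha\to0$ of ours. Like Gao et al., we handle adaptive grids by considering gaps at several scales.

Multi-fidelity bandits widen their confidence intervals by a known bound on the bias [Kandasamy et al., 2016]. The same is true of the recent model of Lu et al. [2026], whose proxy improves with use. Gaucher et al. [2022] estimate a fixed bias in linear bandits using the geometry of the action set. These works do not schedule retrainings.

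Our estimator is Richardson extrapolation [Richardson and Gaunt, 1927]; see Bach [2021] for its uses in learning. For unknown exponents, we control its stability through determinant bounds of Khare and Tao [2017]. Thresholds at which the roots of a recurrence become complex are familiar from linear search [Alpern and Gal, 2003].

## 2 Setting

There are $K\ge2$ arms with unknown means $\mu\in[0,1]^K$, and the horizon $T$ is known. The agent may retrain after any round, based on its past observations. This produces a schedule $\tau$ of times $1\le t_1<\dots<t_m<T$, with $m\le M$. We put $t_0=1$ and $t_{m+1}=T$.

Epoch $0$ consists of rounds $1,\dots,t_1$, and epoch $j\ge1$ of rounds $t_j+1,\dots,t_{j+1}$. When the agent plays $i_t$ in a round of epoch $j$, it observes

$$o_t=\mu(i_t)+b_{i_t}(t_j)+\varepsilon_t .$$

The noise $\varepsilon_t$ is centered and $1$-subgaussian given the biases, the past and $i_t$. The regret is $\mathcal R_T=\sum_{t\le T}(\mu(i^*)-\mu(i_t))$, where $i^*$ is an optimal arm.

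**Persistent Biases (BIB-PB).** For a known $\alpha\in(0,1]$ and an unknown $\xi\in\mathbb R^K$,

$$b_i(u)=\xi(i)\,u^{-\alpha/2}.$$

**Multi-term Biases (BIB-MB).** For known $d\ge1$ and $\gamma>0$,

$$b_i(u)=\sum_{l=1}^d\xi_l(i)\,u^{-\alpha_l/2}+e_i(u),\qquad |e_i(u)|\le u^{-\gamma/2}.$$

The real coefficients $\xi_l(i)$ and the remainders $e_i$ are unknown. The agent knows either the exponents $\alpha_l>0$ or only a positive lower bound on them.

A *Gaussian bias law with exponent $\alpha$* is the law of a centered Gaussian process $(b(u))_{u\ge1}$ with $\operatorname{Var}b(u)=u^{-\alpha}$. Its correlations are arbitrary. Under such a law, the arms receive independent copies of $b$, and the noise is independent standard Gaussian.

**Remark 1.** Independence across retrainings gives the lower-bound instances of Tullii et al. [2025], with their scales $\sigma$ and $\phi$ set to one. Perfect correlation gives BIB-PB with Gaussian $\xi$.

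**Notations.** Epoch $k$ has $n_k$ rounds, of which $n_k(t)$ have been played by the end of round $t$. We write $a\vee b=\max\{a,b\}$. The symbols $\tilde{\mathcal O},\tilde\Omega,\tilde\Theta$ hide powers of $\log T$ and constants that do not depend on the means, coefficients or remainders. We say that *a constant budget suffices* if, for fixed $K$, some $M$ independent of $T$ allows worst-case expected regret $\tilde{\mathcal O}(\sqrt T)$.

## 3 Budgeted Improving Bandits with Persistent Biases (BIB-PB)

Both upper bounds use the following routine, with different schedules and intervals.

> **Algorithm 1: Successive elimination with extrapolation**
>
> **Input:** retraining times (those at or beyond $T$ are ignored) and a rule for computing intervals. All arms start active.
>
> For $t=1,\dots,T$:
> 1. Play the next active arm in cyclic order.
> 2. If the rule provides intervals $[LCB_t(i),UCB_t(i)]$ for all active arms, remove each arm whose $UCB_t$ is below the largest $LCB_t$.
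> 3. If $t$ is a retraining time, retrain.

Let $\bar o_{k,t}(i)$ be the average observation of arm $i$ in epoch $k$ up to round $t$, and let $H=4K\log(2KT^3)$.

**Lemma 1.** *With probability at least $1-1/T$, for all $t,k$ with $n_k(t)\ge K$ and all arms $i$ active in round $t$,*
$$|\bar o_{k,t}(i)-\mu(i)-b_i(t_k)|\le\sqrt{H/n_k(t)}.$$

In BIB-PB, the $j$-th retraining multiplies every bias by $q_j=(t_{j-1}/t_j)^{\alpha/2}$. In epoch $j\ge1$, once $n_j(t)\ge K$, we use the intervals $\widehat\mu_t(i)\pm w_t$, where

$$\widehat\mu_t(i)=\frac{\bar o_{j,t}(i)-q_j\,\bar o_{j-1,t}(i)}{1-q_j},\qquad w_t=\frac{\sqrt H}{1-q_j}\left(\frac1{\sqrt{n_j(t)}}+\frac{q_j}{\sqrt{n_{j-1}}}\right). \tag{2}$$

The bias cancels in $\widehat\mu_t(i)$, whatever its size. The schedule is built from the sequence

$$y_0=2,\qquad y_1=1,\qquad 2y_{j+1}=(1+\alpha)y_j-\alpha y_{j-1}. \tag{3}$$

Let $M^*=\inf\{j: y_{j+1}\le0\}$, which may be infinite, and define

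$$\rho_M=\frac1{2-y_{M+1}}\quad\text{if }M<M^*,\qquad \rho_M=\frac12\quad\text{if }M\ge M^*.$$

**Theorem 1.** *Consider BIB-PB with $M\ge0$ and $T\ge K^2\vee16$. Let $m=\min\{M,M^*,\lceil\log_2\log T\rceil\}$ and $\lambda=T^{\rho_m}$. Run Algorithm 1 with the intervals (2) and the times $t_j=2^{j-1}\lceil\lambda^{2-y_j}\rceil$, $1\le j\le m$. With probability at least $1-1/T$,*
$$\mathcal R_T\le\frac C\alpha\sqrt K\,T^{\rho_M}\log T,$$
*where $C$ is an absolute constant.*

*Sketch of proof* (full proof in Appendix A.1). The first term of $w_t$ contributes the usual square-root regret. The second contributes about $t_{j+1}t_{j-1}^{\alpha/2}t_j^{-(1+\alpha)/2}$ in epoch $j$. Recurrence (3) balances these contributions. □

The exponent is optimal, and no other Gaussian dependence improves it.

**Theorem 2.** *Fix any Gaussian bias law with exponent $\alpha\in(0,1]$, and let $M\ge0$ and $T\ge16$. Consider any randomized algorithm with at most $M$ adaptive retrainings. It may know the law and observe all arms in every round. There is $\mu\in[0,1]^K$ for which*
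$$\mathbb E[\mathcal R_T]\ge c\,T^{\rho_M}/\log^3T,$$
*where $c>0$ is an absolute constant. In particular, this bounds the minimax regret of BIB-PB from below.*

*Sketch of proof* (full proof in Appendix A.2). A change in one mean can be hidden during the current epoch by an opposite change in the bias. Earlier epochs can expose it, but only to an extent limited by the size of their biases. This bounds the information gathered along every schedule, and leads to a system of inequalities for which (3) is extremal. □

**Corollary 1.** *In BIB-PB with fixed $K$, a constant budget suffices if and only if $\alpha>3-2\sqrt2$.*

*(a) If $\alpha>3-2\sqrt2$, the least sufficient budget is*
$$M^*=\left\lceil\frac\psi\omega\right\rceil-1,\qquad \psi=\arccos\frac{\alpha-1}{2\sqrt\alpha},\qquad\omega=\arccos\frac{1+\alpha}{\sqrt{8\alpha}}.$$

*(b) If $\alpha\le3-2\sqrt2$, let $r_\infty=(1+\alpha+\sqrt{\alpha^2-6\alpha+1})/4$. With $M=\lfloor a\log\log T\rfloor$, the minimax regret is $\tilde{\mathcal O}(\sqrt T)$ if $a>1/\log(1/r_\infty)$, and is not if $0<a<1/\log(1/r_\infty)$.*

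**The origin of the threshold.** Rewrite (3) as $y_{j+1}=\frac12y_j-\frac\alpha2(y_{j-1}-y_j)$. The first term alone gives the grid of batched bandits, which approaches zero without reaching it. The second acts as momentum. A long wait makes $q_j$ small, which discounts the previous epoch's noise and permits another long wait. The sequence reaches zero exactly when the characteristic roots of (3) are not real.

The table compares (1), on the left of each entry, with $\rho_M$, on the right.

| $\alpha$ | $M=1$ | $M=2$ | $M=3$ | $M^*$ |
|---|---|---|---|---|
| 1 | 0.667 / 0.5 | 0.571 / 0.5 | 0.533 / 0.5 | 1 |
| 0.5 | 0.800 / 0.571 | 0.762 / 0.5 | 0.753 / 0.5 | 2 |
| 0.3 | 0.870 / 0.606 | 0.853 / 0.520 | 0.850 / 0.5 | 3 |
| 0.2 | 0.909 / 0.625 | 0.901 / 0.538 | 0.900 / 0.511 | 8 |
| 0.1 | 0.952 / 0.645 | 0.950 / 0.555 | 0.950 / 0.523 | $\infty$ |

Since $\rho_1=2/(3+\alpha)\le1-\alpha/2$, one retraining with a persistent bias beats the exponent (1) for every fixed budget.

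## 4 Budgeted Improving Bandits with Multi-term Biases (BIB-MB)

We now drop the assumption that the bias is exactly one known power law. Let $\alpha$ be a known lower bound on the exponents. Put $D=d$ if the exponents are known, and $D=2d$ otherwise. The difference between two candidate sums of power laws then has at most $D$ terms. The next lemma shows that early observations are still discounted, uniformly over the exponents.

**Lemma 2.** *Let $f(u)=c+\sum_{l=1}^Da_lu^{-\beta_l/2}$, with all $\beta_l\ge\alpha>0$. Let $u_0>\dots>u_D$ be powers of two in $[1,T]$. Then*
$$|c|\le A\sum_{k=0}^D\left(\frac{u_k}{u_0}\right)^{\alpha/2}|f(u_k)|,\qquad A=\frac{(\log_2T)^{D(D-1)/2}}{(1-2^{-\alpha/2})^D}.$$

In epoch $j$, we use a set $S_j$ of $D$ earlier epochs, specified in Appendix B.1. Put $G=\sqrt H+2^{M/2+1}$. Once $n_j(t)\ge K$, call a number $c$ *plausible* for arm $i$ if some sum $h$ of $d$ power laws satisfies

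$$|\bar o_{k,t}(i)-c-h(t_k)|\le G/\sqrt{n_k(t)}\qquad\text{for all }k\in S_j\cup\{j\}. \tag{4}$$

Here $h$ uses the true exponents if they are known, and any exponents at least $\alpha$ otherwise. We take $LCB_t(i)$ and $UCB_t(i)$ to be the infimum and supremum of the plausible values. If there are none, no interval is provided.

**Theorem 3.** *Consider BIB-MB with $\gamma>1$ and all exponents at least $\alpha$. Suppose that either*

*(a) $D=1$ and $\alpha>3-2\sqrt2$, or*

*(b) $\alpha\ge\frac12-\frac152^{-D/2}$.*

*There is a budget $M$, independent of $T$ and $K$, with the following property. For $T\ge K^2$, Algorithm 1 with the intervals from (4) and a suitable schedule satisfies $\mathcal R_T=\tilde{\mathcal O}(\sqrt{KT})$ with probability at least $1-1/T$. In case (b), $M=\mathcal O(D^3)$ for fixed $\gamma$.*

*Sketch of proof* (full proof in Appendix B.1). Write $t_j\approx T^{1-z_j/2}$. After $D$ closely spaced retrainings, the agent can afford to halve $z_j$. A well-chosen run of such moves allows one longer move, which measures the bias accurately enough for use at the end of the horizon. Repeating this $D$ times collects enough accurate measurements to extrapolate the bias in the last epoch. □

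The conditions on the exponents and on the remainder cannot be relaxed much.

**Theorem 4.** *Fix $K\ge2$ and $M\ge0$. The following bounds hold for the minimax expected regret of BIB-MB, even with known exponents, full information and adaptive retraining.*

*(a) If $\alpha_1,\dots,\alpha_d$ are fixed, distinct and lie in $(0,\frac12-2^{-d/2}]$, it is $\tilde\Omega(T^{1/2+4^{-M}/8})$, even without remainders.*

*(b) If $\gamma\le1$, it is $\tilde\Omega(T^{1/(2-2^{-M})})$, whatever the exponents.*

For known exponents and $\gamma>1$, the critical lower bound on the exponents is therefore $\frac12-\Theta(2^{-d/2})$. For one term, Theorems 2–4 give a complete answer.

**Corollary 2.** *In BIB-MB with $d=1$ and a known exponent $\alpha\in(0,1]$, a constant budget suffices if and only if $\alpha>3-2\sqrt2$ and $\gamma>1$.*

## 5 Conclusion

The value of a retraining budget depends on how successive biases are related, as well as on their size. Among Gaussian bias laws with exponent $\alpha$, the smallest regret exponent is $\rho_M$, and persistence attains it. The resulting threshold $3-2\sqrt2$ survives remainders of size $t^{-\gamma/2}$ with $\gamma>1$, and it moves to $1/2$ as the number of power-law terms grows.

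We have not determined the exact threshold for fixed $d\ge2$, or for one term with an unknown exponent. In the latter case our results place it between $3-2\sqrt2$ and $2/5$. The optimal dependence on $K$ also remains open.

## A BIB-PB Model

For $1\le j\le M^*+1$, let $r_j=y_j/y_{j-1}$. Then $r_1=1/2$ and

$$r_{j+1}=F(r_j),\qquad F(r)=\frac{1+\alpha}2-\frac\alpha{2r}.$$

The map $F$ is increasing on $(0,\infty)$ and $r_2<r_1$, so the $r_j$ decrease. For $M<M^*$, it follows that

$$0<y_{M+1}\le2^{-M},\qquad \frac{y_{M+1}}4\le\rho_M-\frac12\le\frac{y_{M+1}}2. \tag{5}$$

In particular, $T^{\rho_M}\le\sqrt{eT}$ whenever $M\ge\log_2\log T$.

### A.1 Proof of Theorem 1

Suppose all intervals computed by Algorithm 1 contain the true means. Then $i^*$ is never removed. If the intervals of round $t$ have length at most $W$, every surviving arm $i$ satisfies

$$\mu(i^*)-W\le LCB_t(i^*)\le UCB_t(i)\le\mu(i)+W. \tag{6}$$

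Hence round $t+1$ costs at most $2W$.

The schedule satisfies $t_j\ge2t_{j-1}$ and $t_1\ge\sqrt T\ge K$. In each epoch $j\ge1$ that is reached, we therefore have $n_{j-1}\ge K\vee(t_j/2)$ and $1-q_j\ge1-2^{-\alpha/2}\ge\alpha/4$.

On the event of Lemma 1, the intervals (2) contain the true means. Epoch $0$ costs at most $2\lambda$. By (6), epoch $j\ge1$ costs at most

$$K+\frac{16\sqrt H}\alpha\left(2\sqrt{n_j}+\sqrt2\,n_j\,t_{j-1}^{\alpha/2}\,t_j^{-(1+\alpha)/2}\right).$$

Put $x_j=2-y_j$. By (3), $x_{j+1}+\frac\alpha2x_{j-1}-\frac{1+\alpha}2x_j=1$. Moreover,

$$t_{j-1}\le2^{j-1}\lambda^{x_{j-1}},\qquad t_j\ge2^{j-1}\lambda^{x_j},\qquad n_j\le2^{j+1}\lambda^{x_{j+1}}.$$

For $j=m$, the last inequality holds because $\rho_mx_{m+1}\ge1$, so that $T\le\lambda^{x_{m+1}}$. Thus

$$n_j\,t_{j-1}^{\alpha/2}\,t_j^{-(1+\alpha)/2}\le2^{(j+3)/2}\lambda.$$

We sum over $j$, using $2^m\le2\log T$, $\sum_{j\ge1}\sqrt{n_j}\le\sqrt{mT}$, $K\le\sqrt T\le\lambda$ and $H=\mathcal O(K\log T)$. The regret is $\mathcal O(\alpha^{-1}\sqrt K\lambda\log T)$. Finally, either $\rho_m=\rho_M$, or $m\ge\log_2\log T$ and $\lambda\le\sqrt{eT}$. In both cases $\lambda\le\sqrt e\,T^{\rho_M}$. □

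### A.2 Proof of Theorem 2

The following lemma, proved in Appendix A.4, reduces adaptive algorithms to deterministic schedules. Let $b$ be any centered Gaussian process. For a fixed schedule $\tau$, put $B_p=b(t_k)$ when round $p$ belongs to epoch $k$, and define

$$\Sigma_t(\tau)=\mathrm{Id}+\operatorname{Cov}(B_1,\dots,B_t),\qquad I_t(\tau)=\mathbf 1^\top\Sigma_t(\tau)^{-1}\mathbf 1.$$

**Lemma 3.** *(a) The sequence $I_t$ is nondecreasing. For every square-integrable random variable $X$,*
$$I_t\le\operatorname{Var}X+\sum_{p\le t}\big(1-\operatorname{Cov}(X,B_p)\big)^2.$$
*In particular, $I_t\le t$.*

*(b) Give the arms independent copies of $b$ and independent standard Gaussian noise. For $T\ge4$, every full-information algorithm with at most $M$ retrainings satisfies*
$$\sup_\mu\mathbb E[\mathcal R_T]\ge\frac{Q}{32e\lceil\log_2\sqrt T\rceil^2},\qquad Q=\min_\tau\max_{t\le T}\frac t{\sqrt{I_t(\tau)\vee4}},$$
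*where the minimum is over schedules with at most $M$ retrainings.*

Since $I_T\le T$, we have $Q\ge\sqrt T$. This proves the theorem if $M\ge M^*$ or $M\ge\log_2\log T$. Assume from now on that neither holds.

**Step 1: inequalities satisfied by every schedule.** We state this step for any $d\ge1$, as Appendix B.2 also uses it. Fix a schedule with $m\le M$ retrainings, and set $t_k=1$ for all $k\le0$. Let $U_j$ be the $d$-th largest of the numbers $t_{k+1}t_k^{-\alpha}$, over all integers $k<j$ and counted with multiplicity. Thus $U_j\ge1$. Define

$$J_j=t_j^\alpha U_j,\qquad\Lambda=\sqrt T\vee\max_{0\le j\le m}\frac{t_{j+1}}{\sqrt{J_j}},\qquad z_k=2-\frac{\log t_k}{\log\Lambda}.$$

The $z_k$ are nonincreasing and nonnegative, and equal $2$ for $k\le0$. Also $\Lambda=T^{1/(2-z_{m+1})}$.

Put $v_k=z_{k+1}-\alpha z_k$, and let $V_j$ be the $d$-th smallest of the $v_k$ with $k<j$. Taking logarithms in $t_{j+1}\le\Lambda\sqrt{J_j}$ gives

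$$2z_{j+1}\ge\alpha z_j+V_j,\qquad0\le j\le m. \tag{7}$$

In the rest of this proof, $d=1$.

**Step 2: bounding the information.** Apply Lemma 3(a) at time $t_{j+1}$ with $X=t_j^\alpha b(t_j)$, whose variance is $t_j^\alpha$. Rounds of epoch $j$ contribute zero to the sum. For a round $p$ of an earlier epoch $k$, Cauchy–Schwarz gives $|1-\operatorname{Cov}(X,B_p)|\le2(t_j/t_k)^{\alpha/2}$. Hence

$$I_{t_{j+1}}\le t_j^\alpha+4\sum_{k=0}^{j-1}t_{k+1}(t_j/t_k)^\alpha\le(4M+1)J_j.$$

As $J_j\ge1$, we obtain $Q\ge\min_\tau\Lambda/\sqrt{4M+4}$.

**Step 3: solving (7).** We show by induction that $z_j\ge r_jz_{j-1}$ for $1\le j\le m+1$. At $j=0$, inequality (7) reads $z_1\ge1=r_1z_0$.

Suppose the claim holds up to an index $j\le m$. Negative indices can be ignored in $V_j$, because for them $v_k=2(1-\alpha)\ge v_0$. For $1\le k\le j$, the induction hypothesis gives

$$v_{k-1}\ge(1-\alpha/r_k)z_k.$$

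If $k<j$, then $k+2\le M+1\le M^*$, so $r_{k+2}>0$. This forces $r_{k+1}>\alpha/(1+\alpha)\ge\alpha/2=F(\alpha)$, and hence $r_k>\alpha$. Since both $(z_k)$ and $(r_k)$ are nonincreasing,

$$v_{k-1}\ge(1-\alpha/r_k)z_j\ge(1-\alpha/r_j)z_j.$$

The final bound also holds for $k=j$. Therefore $V_j\ge(1-\alpha/r_j)z_j$, and (7) yields $z_{j+1}\ge F(r_j)z_j=r_{j+1}z_j$.

Multiplying these inequalities gives $z_{m+1}\ge y_{m+1}\ge y_{M+1}$, so $\Lambda\ge T^{\rho_M}$. The stated bound follows from Step 2, Lemma 3(b) and $M<\log_2\log T$.

For BIB-PB, take $b(u)=\xi u^{-\alpha/2}$ with $\xi$ standard Gaussian. The worst-case regret over the coefficients is at least its average. □

### A.3 Proof of Corollary 1

Since $\mathcal R_T\le T$, the failure event in Theorem 1 adds at most one to the expected regret. Theorems 1 and 2 thus give minimax regret $\tilde\Theta(T^{\rho_M})$, uniformly in $M$. The characteristic polynomial $2r^2-(1+\alpha)r+\alpha$ has discriminant $\alpha^2-6\alpha+1$. On $(0,1]$, this is negative exactly when $\alpha>3-2\sqrt2$.

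(a) The roots are $\sqrt{\alpha/2}\,e^{\pm\mathrm i\omega}$, and

$$y_j=2\left(\frac\alpha2\right)^{j/2}\frac{\sin(\psi-j\omega)}{\sin\psi}.$$

Indeed, this expression equals $2$ at $j=0$. It equals $1$ at $j=1$ because $\cot\psi\,\sin\omega=(\alpha-1)/\sqrt{8\alpha}$. Its first nonpositive term has index $\lceil\psi/\omega\rceil$.

(b) Here $r_\infty\in(0,1/2)$ is the largest fixed point of $F$. The $r_j$ therefore decrease to $r_\infty$, so $M^*=\infty$ and $y_j=r_\infty^{j+o(j)}$. By (5),

$$\log\big(T^{\rho_M}/\sqrt T\big)=(\log T)^{1-a\log(1/r_\infty)+o(1)}.$$

This tends to zero in the first case, and exceeds every multiple of $\log\log T$ in the second. □

### A.4 Proofs of Lemmas

**Proof of Lemma 1.** Let $L=\log(2KT^3)$. Fix an arm, an epoch and $N\le T$. Consider the event that the arm is played at least $N$ times in the epoch and the average of its first $N$ noise terms there exceeds $\sqrt{2L/N}$ in absolute value. By the subgaussian martingale inequality, this has probability at most $2e^{-L}$. A union bound over at most $KT^2$ triples gives total probability at most $1/T$.

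An arm that stays active through $n\ge K$ consecutive rounds is played at least $\lfloor n/K\rfloor\ge n/(2K)$ times in them. The claim follows since $H=4KL$. □

**Proof of Lemma 3.** (a) We have $I_t=\max_{a\in\mathbb R^t}(2a^\top\mathbf 1-a^\top\Sigma_ta)$, which shows monotonicity. Put $\delta_p=1-\operatorname{Cov}(X,B_p)$. For every $a$,

$$2a^\top\mathbf 1=2\operatorname{Cov}(X,a^\top B)+2a^\top\delta\le\operatorname{Var}X+\|\delta\|^2+a^\top\Sigma_ta.$$

This proves the bound. Taking $X=0$ gives $I_t\le t$.

(b) Let arm $1$ have mean $\frac12+\theta$ and all other arms mean $\frac12$. Write $\mathbb P_\theta$ for the resulting law and $R(\theta)$ for the expected regret. Condition on the algorithm's internal randomness and on the biases and noise of the other arms. These are independent of arm $1$, and their law does not depend on $\theta$.

Let $O\in\mathbb R^t$ collect the first $t$ observations of arm $1$, each reduced by $\frac12$. The algorithm partitions $\mathbb R^t$ into finitely many sets $\Omega_\tau$, according to the retraining times $\tau$ it chooses before round $t$. It follows $\tau$ exactly when the observations that the fixed schedule $\tau$ would generate lie in $\Omega_\tau$. On $\Omega_\tau$, the density of $O$ is therefore that of $\mathcal N(\theta\mathbf 1,\Sigma_t(\tau))$. The likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_0$ is thus

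$$\ell_t^\theta=\exp\left(\theta\,\mathbf 1^\top\Sigma_t^{-1}O-\theta^2I_t/2\right),$$

evaluated on the realized schedule, with $\ell_0^\theta=1$ and $I_0=0$. It is a positive $\mathbb P_0$-martingale, and $\ell_t^\theta\ell_t^{-\theta}=e^{-\theta^2I_t}$.

For $\theta>0$, each action costs $\theta$ under one of $\mathbb P_\theta$ and $\mathbb P_{-\theta}$. Hence

$$R(\theta)+R(-\theta)\ge\theta\,\mathbb E_0\sum_{p=1}^T\min\{\ell_{p-1}^\theta,\ell_{p-1}^{-\theta}\}. \tag{8}$$

Let $N=\lceil\log_2\sqrt T\rceil$, and let $\theta$ range over $2^{-1},\dots,2^{-N}$. By Ville's inequality, with $\mathbb P_0$-probability at least $1/2$, all $2N$ martingales $\ell^{\pm\theta}$ stay below $4N$. On that event,

$$\min\{\ell_p^\theta,\ell_p^{-\theta}\}\ge e^{-\theta^2I_p}/(4N).$$

For the realized schedule, choose $t$ with $t/\sqrt{I_t\vee4}\ge Q$. Some grid value $\theta$ lies between $\frac12(I_t\vee4)^{-1/2}$ and $(I_t\vee4)^{-1/2}$. For this value, monotonicity shows that the first $t$ minima in (8) are at least $1/(4eN)$.

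Summing (8) over the grid now gives $\sum_\theta(R(\theta)+R(-\theta))\ge Q/(16eN)$. We average over the conditioning and take the largest of the $2N$ regrets. □

## B BIB-MB Model

### B.1 Proof of Theorem 3

Since $\alpha$ is only a lower bound, we may decrease it. We assume $\alpha\le1$ in case (a), and $\alpha=\frac12-\frac152^{-D/2}$ in case (b).

For a sequence $1=z_1\ge\dots\ge z_{M+1}=0$, call $v_k=z_{k+1}-\alpha z_k$ the *score* of step $k$. The sequence is *admissible* if every step $1\le j\le M$ satisfies both conditions below.

1. $z_j-z_{j+1}\le\gamma-1$.
2. Either $z_{j+1}=1$, or there is a set $S_j\subseteq\{1,\dots,j-1\}$ of size $D$ with $v_k\le2z_{j+1}-\alpha z_j$ for all $k\in S_j$.

**Lemma 4.** *In both cases an admissible sequence exists. In case (b), one can take $M=\mathcal O(D^3)$ for fixed $\gamma$.*

Given this sequence, retrain at $t_j=2^{\,j+\lceil(1-z_j/2)\log_2T\rceil}$ for $1\le j\le M$. These times are powers of two, each at least twice the previous one, and

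$$T^{1-z_j/2}\le t_j\le2^{M+2}T^{1-z_j/2},\qquad n_j\le2^{M+2}T^{1-z_{j+1}/2}.$$

An epoch $k\ge1$ that ends with a retraining also satisfies $n_k\ge\frac12T^{1-z_{k+1}/2}$ and $n_k\ge t_k\ge K$.

In epoch $0$ and in epochs with $z_{j+1}=1$, we compute no intervals. Each of these costs $\mathcal O(\sqrt T)$. In the other epochs we use (4) with the sets $S_j$.

Condition 1 and $z_k\le1$ give $\gamma(2-z_k)\ge2-z_{k+1}$. Thus, for $k\ge1$,

$$|e_i(t_k)|\le T^{-(2-z_{k+1})/4}\le2^{M/2+1}/\sqrt{n_k}.$$

On the event of Lemma 1, the true mean of every active arm is therefore plausible. Applying Lemma 2 to the difference of two fits in (4) shows that each interval has length at most

$$2AG\left(\frac1{\sqrt{n_j(t)}}+\sum_{k\in S_j}\frac{(t_k/t_j)^{\alpha/2}}{\sqrt{n_k}}\right).$$

By (6), epoch $j$ costs at most

$$K+4AG\left(2\sqrt T+\sum_{k\in S_j}\frac{n_j\,(t_k/t_j)^{\alpha/2}}{\sqrt{n_k}}\right).$$

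Each term of the last sum is $\mathcal O(T^\eta)$, where condition 2 gives

$$\eta=1-\frac{z_{j+1}}2+\frac\alpha4(z_j-z_k)-\frac12\left(1-\frac{z_{k+1}}2\right)=\frac12-\frac{2z_{j+1}-\alpha z_j-v_k}4\le\frac12.$$

Since $M$ is constant, $K\le\sqrt T$ and $AG=\tilde{\mathcal O}(\sqrt K)$, the total is $\tilde{\mathcal O}(\sqrt{KT})$. □

### B.2 Proof of Theorem 4

**Part (a).** Put $\epsilon=2^{-d/2}$ and $\alpha=\frac12-\epsilon$, which is now an upper bound on the exponents. Take $b(u)=\sum_l\xi_lu^{-\alpha_l/2}$, with independent standard Gaussian coefficients. Fix a schedule and use the notation of Step 1 of Appendix A.2. Below, $C$ denotes constants depending only on the exponents.

*Bounding the information.* Fix $j$. Let $S$ index the $d-1$ largest values of $t_{k+1}t_k^{-\alpha}$ with $0\le k<j$, or all of them if there are fewer. Choose $d$ distinct points of $[1,\infty)$ that include $t_j/t_k$ for all $k\in S\cup\{j\}$. By counting dimensions, some nonzero function

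$$\Phi(w)=c_0-\sum_{l=1}^dc_lw^{\alpha_l/2}$$

vanishes at these points.

The operator $w\frac{\mathrm d}{\mathrm dw}-\beta$ maps $f$ to $w^{\beta+1}(w^{-\beta}f)'$. By Rolle's theorem, it loses at most one zero in $[1,\infty)$. Fix $l$, and apply it to $\Phi$ with $\beta=\alpha_h/2$ for each $h\ne l$. The result has a zero $w\ge1$, so

$$|c_l|\le|c_l|w^{\alpha_l/2}=|c_0|\prod_{h\ne l}\frac{\alpha_h}{|\alpha_l-\alpha_h|}.$$

In particular $c_0\ne0$. Normalize $c_0=1$, so that all $|c_l|\le C$.

Take $X=\sum_lc_lt_j^{\alpha_l/2}\xi_l$. Then $\operatorname{Var}X\le Ct_j^\alpha$ and $1-\operatorname{Cov}(X,b(t_k))=\Phi(t_j/t_k)$. The latter vanishes for $k\in S\cup\{j\}$. For the other earlier epochs, its absolute value is at most $C(t_j/t_k)^{\alpha/2}$. Lemma 3(a) gives $I_{t_{j+1}}\le C(M+1)J_j$. Together with $I_T\le T$, this yields

$$Q\ge\min_\tau\Lambda/\sqrt{C(M+1)}.$$

*Solving (7).* Put $r=\frac12(\alpha+\frac12)\in[\frac14,\frac12]$. We claim that $z_{j+1}\ge rz_j$ for all $j\le m$. This is clear for $j<0$. Suppose it holds for all $k<j$. Then

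$$v_k\ge(1-\alpha/r)z_{k+1}=\frac\epsilon{2r}z_{k+1}\ge\epsilon z_{k+1}\ge0\qquad(k<j).$$

Choose $k_1<\dots<k_d<j$ with $v_{k_l}\le V_j$. We have $z_{k_1+1}\le V_j/\epsilon$, and for $l\ge2$,

$$z_{k_l+1}\le V_j+\alpha z_{k_l}\le V_j+\alpha z_{k_{l-1}+1}.$$

Therefore

$$z_j\le z_{k_d+1}\le V_j\left(\frac1{1-\alpha}+\frac{\alpha^{d-1}}\epsilon\right)\le2V_j,$$

because $1/(1-\alpha)\le2-2\epsilon$ and $\alpha^{d-1}\le2^{1-d}=2\epsilon^2$. Now (7) gives $2z_{j+1}\ge(\alpha+\frac12)z_j$, proving the claim.

Hence $z_{m+1}\ge2\cdot4^{-M-1}$, and $\Lambda\ge T^{1/2+z_{m+1}/4}\ge T^{1/2+4^{-M}/8}$. Lemma 3(b) bounds the regret averaged over the coefficients, and so also the worst-case regret.

**Part (b).** Let $L=2\log(2KT^2)$. Set all coefficients to zero, and draw the remainders $b_i(u)=e_i(u)$, $1\le u\le T$, independently from $\mathcal N(0,1/(Lu))$. With probability at least $1-1/T$, they all satisfy $|e_i(u)|\le u^{-1/2}\le u^{-\gamma/2}$. The complementary event contributes at most one to the expected regret, so it suffices to bound the average regret.

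In Lemma 3(a), take $X=L\sum_{u\in\{t_0,\dots,t_j\}}u\,b(u)$. All the covariances equal one, so $I_{t_{j+1}}\le L(M+1)t_j$. Let $\lambda=\max_jt_{j+1}/\sqrt{t_j}$. Iterating $t_{j+1}\le\lambda\sqrt{t_j}$ from $t_0=1$ gives $T\le\lambda^{2-2^{-M}}$. Lemma 3(b) completes the proof. □

### B.3 Proofs of Lemmas

**Proof of Lemma 2.** For a decreasing tuple $g$, write $\mathsf V(g)=\prod_{k<l}(g_k-g_l)$. We use the following consequence of Khare and Tao [2017, Propositions 2.2 and 3.1]. For reals $g_1>\dots>g_N>0$ and integers $p_1>\dots>p_N\ge0$,

$$1\le\frac{\det(g_l^{p_k})_{k,l}}{\mathsf V(g)\prod_lg_l^{\,p_l-(N-l)}}\le\mathsf V(p). \tag{9}$$

After merging equal exponents and adding terms with zero coefficients, we may assume $\beta_1<\dots<\beta_D$. Put $g_0=1$, $g_l=2^{-\beta_l/2}$ and $u_k=2^{p_k}$. The matrix $P=(g_l^{p_k})_{0\le k,l\le D}$ maps $(c,a_1,\dots,a_D)$ to $(f(u_k))_k$. By Cramer's rule,

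$$|c|\le\sum_k|f(u_k)|\,\frac{\det P_k}{\det P},$$

where $P_k$ is $P$ without row $k$ and column $0$. Apply the upper bound in (9) to $P_k$ and the lower bound to $P$. This gives

$$\frac{\det P_k}{\det P}\le\frac{(\log_2T)^{D(D-1)/2}}{\prod_{l=1}^D(1-g_l)}\prod_{l=1}^kg_l^{\,p_{l-1}-p_l}\le A\,2^{-\alpha(p_0-p_k)/2},$$

since $g_l\le2^{-\alpha/2}$ for $l\ge1$. □

**Proof of Lemma 4.** We build the sequence from left to right. Repeating the current value is always allowed. This is clear at the value $1$. Otherwise, the indices that justified the previous step still work, because $2z_j-\alpha z_{j-1}\le2z_j-\alpha z_j$.

After $D$ repetitions of a value $z$, there are $D$ scores equal to $(1-\alpha)z$. Condition 2 then permits a step to any point of $[z/2,z]$. Call these $D+1$ steps a *slow move*. By slow moves of size $\min\{z/2,\gamma-1\}$, whose number depends only on $\gamma$, we reach a value $Y\in(0,\gamma-1]$. From there on, condition 1 holds automatically.

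*Case (a).* Make a slow move from $Y=Yy_0/2$ to $Yy_1/2$. Continue through $Yy_j/2$ for $2\le j\le M^*$, and then step to $0$. Each of these later steps is justified by the one before it, since $2y_{j+1}-\alpha y_j=y_j-\alpha y_{j-1}$ and $y_{M^*+1}\le0$.

*Case (b).* Put $\epsilon=\frac12-\alpha=\frac152^{-D/2}$. From the current value $Y$, define

$$s_l=\frac Y{1-\alpha}\left(\epsilon+\frac{\alpha^l}2\right).$$

This sequence decreases from $s_0=Y$ and satisfies $s_{l+1}=\alpha s_l+\epsilon Y\ge s_l/2$. Visit $s_1,\dots,s_D$ by slow moves. The last step of each move has score $\epsilon Y$.

These $D$ steps justify a further step from $s_D$ to $(\alpha s_D+\epsilon Y)/2\in(0,s_D)$. Its score is

$$\frac{\epsilon Y-\alpha s_D}2=-\frac{Y(\alpha^{D+1}-4\epsilon^2)}{4(1-\alpha)}\le-\frac{2^{-D}Y}{100}.$$

For the inequality, note that $4\epsilon^2=\frac4{25}2^{-D}$. Since $(D+1)2^{-D/2}\le\frac32$, Bernoulli's inequality gives

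$$\alpha^{D+1}\ge2^{-D-1}\big(1-2(D+1)\epsilon\big)\ge\tfrac152^{-D}.$$

Perform this block $D$ times, and let $Y'>0$ be the value reached. There are now $D$ scores at most $-2^{-D}Y'/100$. Halve the value $D+7$ times by slow moves, reaching $z=2^{-D}Y'/128$. Those $D$ scores are at most $-\alpha z$, so they justify a final step to $0$. Each block has $\mathcal O(D^2)$ steps, and thus $M=\mathcal O(D^3)$ for fixed $\gamma$. □
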